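# Softmax Gradient Descent on the Exact Wasserstein Loss Can Be Exponentially Slow for All Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Frogner et al. train a softmax predictor on $K$ labels by gradient descent on a Wasserstein loss, and show how to make each step cheap. We ask how far tuning can reduce the number of steps. For every even $K\ge100$ and every $0<\varepsilon\le10^{-6}$, we construct a ground metric of diameter one and six examples, with a common input and two tags each. On this instance, full-batch gradient descent on the exact loss, started at the uniform prediction and using one-sided derivatives at kinks, needs $\varepsilon^{-\Omega(K)}$ steps to reach excess risk $\varepsilon$. The bound holds for every sequence of nonnegative step sizes and every sequence of heavy-ball or Nesterov momentum coefficients in $[0,1]$, even if they are chosen with full knowledge of the instance. A constant step size attains $\varepsilon^{-O(K)}$ on every instance with a common input, so the exponent has the right order. In the same setting, a small KL term with smoothed labels makes the number of steps polynomial.

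## 1 Introduction

We study the cost of fitting a softmax predictor to multi-label targets under a Wasserstein loss. Frogner, Zhang, Mobahi, Araya-Polo and Poggio [1] introduced this loss so that errors between similar labels would be penalized less than errors between unrelated ones. They bound the risk of the empirical minimizer, and they compute approximate gradients quickly by entropic smoothing [2]. They do not analyze how many gradient steps are needed to approach the minimizer.

We take the simplest case, in which all examples share one input. The risk is then a convex function of a single softmax output. It has no suboptimal stationary point, and mirror descent on the simplex minimizes it to accuracy $\varepsilon$ in $O(\varepsilon^{-2}\log K)$ steps [3]. Gradient descent on the logits may be slower, because a label with small probability receives a small gradient. One might expect a longer step to repair this. For one-hot targets it does: the risk is linear, and one long step from the uniform prediction reaches any accuracy.

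Our main result is that, with two tags per example, no choice of steps need help. For the exact loss, with full batches, a uniform start and one-sided derivatives at kinks, the best step sizes and momentum coefficients in $[0,1]$ need $\exp(\Theta(K\log(1/\varepsilon)))$ iterations in the worst case, for large even $K$ and small $\varepsilon$. Line search, gradient normalization, norm clipping and long-step schedules are all covered. The proof passes through an explicit convex piecewise-linear function, for which the bound holds from every start of bounded spread.

We give two complements. The smoothed loss is also exponentially slow, in the smaller of $K$ and the smoothing parameter $\lambda$, for small steps without momentum from any nearly uniform start. Adding a KL term, as in the experiments of [1], gives a polynomial guarantee against predictions supported on sufficiently frequent tags.

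## 2 Related work

The best tagging results in [1] combine the Wasserstein loss with the KL loss. Hou, Yu and Samaras [4] report difficulty in optimizing an earth mover's loss on its own in deep networks.

Most theory on this parametrization concerns policy gradient. For a linear objective and a uniform start, Mei et al. [5] prove error $O(K^2/t)$ after $t$ steps, while poor starts cause long plateaus [6]. The closest lower bound to ours is due to Li, Wei, Chi and Chen [7]. They construct a Markov decision process on which softmax policy gradient takes exponential time from a uniform start. Their objective chains many softmaxes over a long horizon, their step size $\eta$ is small and fixed, and their bound scales as $1/\eta$. The exponential saddle-escape bound of Du et al. [8] also assumes a small step.

Long steps are known to help in related problems. Normalization gives softmax policy gradient a linear rate [9], and large steps accelerate logistic regression on separable data [10, 11]. Lower bounds valid for all step sizes usually come from oracle arguments [12]. Those cannot give an exponential bound here, since the same gradient oracle suffices to run mirror descent. To our knowledge, no superpolynomial lower bound for arbitrary step sizes was known for a convex function of a softmax.

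Conservation of the sum of the logits is standard (see, e.g., [13]), and Walton [14] gives a Lyapunov analysis of the linear case. Our use of the KL term follows the log-barrier idea of Agarwal et al. [15]. The new ingredients are a pair of convex potentials that no gradient step of any length can reduce appreciably, and a realization of the hard objective as a Wasserstein risk.

## 3 Gradient descent with a Wasserstein loss

### 3.1 Problem setup and notation

Let $d$ be a metric on $K$ labels, let $p\ge1$, and put $M_{kl}=d(k,l)^p$. For $h,y$ in the simplex $\Delta_K$, the exact Wasserstein loss is
$$W_p^p(h,y)=\min\{\langle T,M\rangle: T\ge0,\ T\mathbf 1=h,\ T^\top\mathbf 1=y\}.$$
The labels in the support of a target $y$ are its *tags*. When all examples have the same unit input vector, the linear logistic model of [1] reduces to logits $\theta\in\mathbb R^K$ and the prediction
$$h=\mathfrak s(\theta),\qquad h_k=e^{\theta_k}/Z,\qquad Z=\textstyle\sum_l e^{\theta_l}.$$
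The risk $R(h)=\frac1N\sum_{i=1}^N W_p^p(h,y_i)$ is convex. The *excess risk* of $h$ is $R(h)-\min_{\Delta_K}R$. The *spread* of a vector is its largest entry minus its smallest.

If $\phi$ is the gradient of $R$ at $h$, the gradient of $F=R\circ\mathfrak s$ is
$$\nabla_kF(\theta)=h_kg_k,\qquad g_k=\phi_k-\langle h,\phi\rangle=\sum_l h_l(\phi_k-\phi_l).\tag{1}$$
At a point where $R$ is not differentiable (a *kink*), a fixed rule selects a subgradient $\phi$.

### 3.2 The class of methods

**Definition 3.1.** A *run* is a sequence with $\theta_{-1}=\theta_0$ and
$$\omega_t=\theta_t+\beta_t(\theta_t-\theta_{t-1}),\qquad \theta_{t+1}=\omega_t-\eta_t\nabla F(z_t),$$
where $\eta_t\ge0$, $\beta_t\in[0,1]$ and $z_t\in\{\theta_t,\omega_t\}$ are arbitrary.

Taking $\beta_t=0$ gives the full-batch form of Algorithm 2 in [1], applied to the exact loss. Taking $z_t=\theta_t$ gives heavy-ball momentum, and $z_t=\omega_t$ gives Nesterov momentum. The step sizes have no upper bound, and the risk need not decrease.

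The entries of (1) sum to zero, so every run conserves the sum of the logits. Shifting all logits changes nothing, so we assume throughout that $\sum_k\theta_k=0$.

## 4 Lower bounds

### 4.1 The exact loss

**Theorem 4.1.** *Let $p\ge1$, $r\ge0$ and $0<\varepsilon\le10^{-6}e^{-2r}$, and let $K\ge100+30r$ be even. There are a ground metric of diameter one, a partition of the labels into twin pairs, and six targets with two tags each, with the following property. Suppose that $\theta_0$ has spread at most $r$ and gives twins equal logits. Then in every run, $\mathfrak s(\theta_t)$ has excess risk greater than $\varepsilon$ for all*
$$t\le\tfrac16\big(160\,e^r\sqrt\varepsilon\big)^{-K/24}.$$
*If the run evaluates a gradient at a kink, it is assumed to use a one-sided derivative as specified in Appendix B.*

The uniform start $\theta_0=0$ qualifies with $r=0$, and it is not a kink. For $K=1000$, the number of tags used in [1], and $\varepsilon=10^{-6}$, the bound exceeds $10^{32}$. We have not optimized the constants.

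### 4.2 The underlying convex function

Take $n$ labels: three special ones $A,B,C$ and $m=n-3$ *background* labels. Write $a,b,c$ for the probabilities of the special labels and $j$ for the total background probability. For $\delta>0$, set $\tilde a=a-\frac12$ and $\tilde b=b-\frac12+\delta$, and define
$$f(h)=|\tilde a-\tilde b|+2(c-\tilde a)_++2(c-\tilde b)_++j-\delta c.\tag{2}$$
At a kink, each of the first three terms may use the gradient of either of its linear pieces.

**Theorem 4.2.** *Let $r\ge0$, $n\ge50+15r$ and $0<\delta\le e^{-r}/32$. With this convention at kinks, every run on $f\circ\mathfrak s$ from a start of spread at most $r$ satisfies*
$$f(\mathfrak s(\theta_t))\ge\min_{\Delta_n}f+\delta^2/4\qquad\text{for all }t\le\tfrac16(16e^r\delta)^{-n/12}.$$

Here is the idea. A good prediction must suppress the background and give $C$ mass about $\delta/3$. Since the logits sum to zero, lowering $m$ background logits by a constant raises $\theta_A+\theta_B$ by $\Omega(m)$. This leaves $C$ with exponentially small mass, so only an exponentially long step moves it appreciably.

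The gradient favors $C$ only when $A$ and $B$ share almost all the mass about equally. There the gradient on $A$ and $B$ has constant size, so a long step throws one of them far below $C$. Bringing that label back costs $C$ what it gained.

Appendix A records this trade in two potentials. Both are convex in $\theta$, which lets the argument pass to momentum. Appendix B shows that splitting each label into two twins turns $f$ into a Wasserstein risk.

### 4.3 The smoothed loss

The proof above uses the kinks of $f$, and its Wasserstein version uses equality of twins. For small steps neither is needed. The smoothed loss of [1] adds $\lambda^{-1}\sum_{k,l}T_{kl}\log T_{kl}$ to the transport objective.

**Proposition 4.3.** *For $K\ge3$ and $p=1$ there are a metric of diameter $3$ and a single two-tag target $y$ with the following property. For every $\lambda>0$, gradient descent on the smoothed loss, without momentum, with steps $\eta_t\le1/10$, and from any start of spread at most $1/20$, satisfies*
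$$W_1(\mathfrak s(\theta_t),y)\ge\tfrac13\qquad\text{for all }t\le\frac{e^{\min(K,\lambda)/1000}}{2K}-1.$$

## 5 Upper bounds

In this section the examples share one input, the loss is exact, the metric has diameter at most one, and $0<\varepsilon\le1$. The targets and the subgradient rule are arbitrary, and there is no momentum.

**Theorem 5.1.** *From a start of spread at most $r$, gradient descent with $\eta=\varepsilon/2$ reaches excess risk at most $\varepsilon$ within $K(4e^r/\varepsilon)^{K+1}$ steps.*

For a given instance, consider the fewest steps in which any run from $\theta_0=0$ reaches excess risk at most $\varepsilon$. Let $T^*(K,\varepsilon)$ be the supremum of this number over metrics, targets and subgradient rules. Since $160\sqrt\varepsilon\le\varepsilon^{1/8}$ for $\varepsilon\le10^{-6}$, Theorems 4.1 and 5.1 determine its logarithm up to a constant factor.

**Corollary 5.2.** *For even $K\ge100$ and $0<\varepsilon\le10^{-6}$,*
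$$\tfrac16\,\varepsilon^{-K/192}\le T^*(K,\varepsilon)\le K(4/\varepsilon)^{K+1}.$$

Changing the objective does much more than tuning can. Adding $\alpha$ times the average KL loss adds $\alpha(h-\bar y)$ to the gradient, where $\bar y$ is the mean target.

**Proposition 5.3.** *Let $\mu>0$, and let $h^*\in\Delta_K$ be supported on $\{k:\bar y_k\ge\mu\}$. With $\alpha=\varepsilon/2$, $\eta=\varepsilon/8$ and $\theta_0=0$, gradient descent on the combined loss reaches $R(h)\le R(h^*)+\varepsilon$ within*
$$O\Big(\frac{K}{\mu\varepsilon^2}\log\frac2{\mu\varepsilon}\Big)$$
*steps. If the targets in the KL term are averaged with the uniform distribution, this holds for every $h^*$, with $\mu=1/(2K)$.*

## 6 Conclusions and future work

For full-batch training on the exact Wasserstein loss with a common input and a uniform start, tuning the steps and the momentum in $[0,1]$ improves the logarithm of the worst-case iteration count by at most a constant factor. A KL term with smoothed labels removes the exponential dependence on $K$.

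Theorem 4.1 does not cover mini-batch sampling, weight decay, or coordinatewise rescaling such as Adam. We also do not know whether arbitrary step sizes can be defeated by the smoothed loss, or by a Wasserstein risk when the initial logits are independent and random.

## Appendix A. The lower bound for the convex function

Put
$$\gamma=16e^r\delta\le\tfrac12,\qquad \chi=\gamma^{(m-2)/5}\le2^{-9},\qquad \xi=9\gamma^{n/6}.$$
We will use the identity
$$\tilde a+\tilde b+c+j=\delta.\tag{3}$$
Every permitted gradient of $f$ has the form
$$\phi_A=s-2I_A,\quad \phi_B=-s-2I_B,\quad \phi_C=2(I_A+I_B)-\delta,\quad \phi_J=1.\tag{4}$$
Here $J$ stands for any background label, $s\in\{-1,1\}$ and $I_A,I_B\in\{0,1\}$. Moreover, $I_A=0$ implies $c\le\tilde a$, and $I_B=0$ implies $c\le\tilde b$.

For a special label $X$, define
$$S=\frac{\theta_A+\theta_B}{m},\qquad q=\frac{e^S}{Z},\qquad v_X=e^{S-\theta_X}=\frac q{h_X},\qquad u_X=\theta_X-\theta_C+r+2.$$
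The two potentials are
$$\Phi=e^rv_C+\frac{(v_A-2)_++(v_B-2)_+}{70},\qquad \Psi=\frac{(u_A)_++(u_B)_+}{4}.$$
Both are convex in $\theta$. Call a zero-sum vector $\theta$ *guarded* if $\Phi\ge\frac12$ and $\Psi\ge\frac12$.

Both potentials are at least $1$ at $\theta_0$. Indeed, $u_A,u_B\ge2$ there. Also, $S$ is a convex combination of $\theta_A$, $\theta_B$ and the mean logit $0$, so $S-\theta_C\ge-r$.

**Lemma A.1.** *If $\tilde a,\tilde b\ge0$, then $\Phi=e^rv_C$. If in addition $\theta$ is guarded and $j\le8\delta mc$, then $q\le\chi/2$ and $c\le e^r\chi$.*

*Proof.* By (3), $a,b\ge\frac38>\delta\ge c+j$. So $A$ and $B$ have the two largest logits, which gives $S\ge0$ and $\theta_C\le mS/2$. Since $Z\ge e^{\theta_A}+e^{\theta_B}\ge2e^{mS/2}$,
$$q\le\tfrac12e^{-(m-2)S/2}\le\tfrac12.\tag{5}$$
Hence $v_A,v_B\le\frac43$, which proves the first claim.

The mean background logit is $-S-\theta_C/m\ge-3S/2$. By Jensen's inequality and the additional assumptions,
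$$8\delta\ge\frac j{mc}\ge e^{-3S/2-\theta_C}=v_Ce^{-5S/2}\ge\tfrac12e^{-r}e^{-5S/2}.$$
Thus $e^{-5S/2}\le\gamma$, and (5) gives $q\le\chi/2$. Finally, $c=q/v_C\le e^r\chi$. ∎

**Lemma A.2.** *If $\theta$ is guarded, then $f(\mathfrak s(\theta))\ge\min f+\delta^2/4$.*

*Proof.* The point with $j=0$ and $\tilde a=\tilde b=c=\delta/3$ has value $-\delta^2/3$. It therefore suffices to show $f(h)\ge-\delta^2/12$.

Suppose $f(h)<0$. Then each nonnegative term of (2) is less than $\delta c$, so $j<\delta c$ and $\tilde a,\tilde b>0$. Lemma A.1 gives $f(h)\ge-\delta c\ge-\delta e^r\chi$. Since $n\ge50+15r$,
$$\frac{e^r\chi}{\delta}=16e^{2r}\gamma^{(n-10)/5}\le16e^{2r}2^{-8-3r}\le\frac1{16}.$$
Hence $f(h)\ge-\delta^2/16$. ∎

The next lemma is the core of the proof. Its bound does not depend on the step size.

**Lemma A.3.** *Let $\theta$ be guarded and let $\theta'=\theta-\eta\nabla(f\circ\mathfrak s)(\theta)$ for any $\eta\ge0$. Then $\Phi(\theta')\ge\Phi(\theta)-\xi$ and $\Psi(\theta')\ge\Psi(\theta)-\xi$.*

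*Proof.* A prime denotes a value at $\theta'$, and $\Delta$ denotes the change from $\theta$ to $\theta'$.

**Case 1: $I_A+I_B\ge1$.** We show that neither potential decreases. By (4),
$$-3\le\phi_A,\phi_B\le\phi_J=1<2-\delta\le\phi_C\le4.$$
So $g_A,g_B\ge-7$ and $g_C\ge(1-\delta)(1-c)$. In particular $\Delta\theta_C\le0$. By (1),
$$\Delta(\theta_A+\theta_B)=\eta\sum_{X\in\{A,B\}}\ \sum_{l\notin\{A,B\}}h_Xh_l(\phi_l-\phi_X)\ge0.\tag{6}$$

Since $\Psi\ge\frac12$, we have $\max(u_A,u_B)\ge1$, that is, $\max(a,b)\ge e^{-r-1}c$. Hence $1-c\ge1/(1+e^{r+1})\ge e^{-r}/4$, and so $g_C\ge e^{-r}/5$. By (6), each special label satisfies
$$v_X'\ge v_Xe^{\eta h_Xg_X}\ge v_X+\eta qg_X.$$
Therefore $\Delta\Phi\ge\eta q\left(\frac15-\frac{14}{70}\right)=0$.

If $u_A,u_B\ge0$, then (6) and $\Delta\theta_C\le0$ give $4\Psi'\ge u_A'+u_B'\ge u_A+u_B=4\Psi$. If $u_B<0$, then $b\le e^{-2}c$, and (1) gives
$$g_A\le4b-(1-\delta)c\le0.$$
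So $u_A'\ge u_A$, and $4\Psi'\ge(u_A)_+=4\Psi$. The case $u_A<0$ is symmetric.

**Case 2: $I_A=I_B=0$.** Now $\tilde a,\tilde b\ge c$. Thus $c\le\delta/3$ by (3), $\Phi=e^rv_C$ by Lemma A.1, and $4\Psi=u_A+u_B$. Also by (3),
$$|\langle h,\phi\rangle|=|s(a-b)+j-\delta c|\le\delta+\tilde a+\tilde b+j+c=2\delta.$$
Let $P\in\{A,B\}$ be the label with $\phi_P=1$. Then $g_P=g_J\ge\frac34$, $h_P\ge\frac38$ and $|g_C|\le3\delta$. Using conservation of the sum of the logits for the first estimate, we get
$$\Delta(\theta_A+\theta_B)\ge\eta\left(\tfrac34j-3\delta c\right),\qquad |\Delta\theta_C|\le3\eta\delta c,\qquad \Delta\theta_P\le-\tfrac9{32}\eta.\tag{7}$$
It follows that
$$\Delta\log v_C\ge\eta\left(\tfrac{3j}{4m}-6\delta c\right),\qquad \Delta(u_A+u_B)\ge\eta\left(\tfrac34j-9\delta c\right).\tag{8}$$
If $j\ge8\delta mc$, both right sides are nonnegative, so neither potential decreases.

Otherwise Lemma A.1 gives $q\le\chi/2$ and $c\le e^r\chi$. Since $3\delta c\le\delta^2\le\frac1{32}$, (7) implies
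$$\Delta\log v_P\ge\eta/4,\qquad \Delta u_P\le-\eta/4.$$
Combining (8) with $v_P\ge q$ and the inequality $v-2\ge\log v-1$ gives
$$\Delta\Phi\ge-24e^r\delta q\cdot\frac\eta4+\frac1{70}\Big(\frac\eta4-\log\frac eq\Big)_+.$$
Combining (8) with $u_P\le\log(e^{r+2}/c)$ and $(u)_+=u+(-u)_+$ gives
$$4\Delta\Psi\ge-36\delta c\cdot\frac\eta4+\Big(\frac\eta4-\log\frac{e^{r+2}}c\Big)_+.$$

If $0\le\kappa\le\rho$, then $-\kappa z+\rho(z-L)_+\ge-\kappa L$ for every $z$. This applies to both displays, because $24e^r\delta q=\frac32\gamma q\le\frac1{70}$ and $36\delta c\le1$. We obtain, for every $\eta$,
$$\Delta\Phi\ge-\tfrac32\gamma\,q\log\frac eq,\qquad \Delta\Psi\ge-\tfrac9{16}\gamma\,(ce^{-r})\log\frac{e^2}{ce^{-r}}.$$
Finally, $x\log(e^2/x)\le6x^{5/6}$ for $x>0$, and $q,\,ce^{-r}\le\chi$. So each potential loses at most $9\gamma\chi^{5/6}=9\gamma^{(n+1)/6}\le\xi$. ∎

*Proof of Theorem 4.2.* Let $\Gamma$ be either potential, and put $D_t=\Gamma(\theta_t)-\Gamma(\theta_{t-1})$, so $D_0=0$. Convexity gives
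$$\Gamma(\omega_t)\ge\Gamma(\theta_t)+\beta_tD_t.\tag{9}$$
We claim that if $\theta_t$ and $\omega_t$ are guarded, then
$$D_{t+1}\ge\beta_tD_t-2\xi.\tag{10}$$
When $z_t=\omega_t$, this follows from (9) and Lemma A.3. When $z_t=\theta_t$, the point
$$\frac{\theta_{t+1}+\beta_t\theta_{t-1}}{1+\beta_t}=\theta_t-\frac{\eta_t}{1+\beta_t}\nabla(f\circ\mathfrak s)(\theta_t)$$
is a plain gradient step from $\theta_t$. Convexity and Lemma A.3 give
$$\Gamma(\theta_{t+1})+\beta_t\Gamma(\theta_{t-1})\ge(1+\beta_t)(\Gamma(\theta_t)-\xi),$$
which implies (10).

Let $T\le\frac16\gamma^{-n/12}$ be a nonnegative integer, so that $T(T+1)\xi\le2T^2\xi\le\frac12$. We show by induction, for both potentials together and all $t\le T$, that
$$D_t\ge-2t\xi,\qquad \Gamma(\theta_t)\ge1-t(t+1)\xi.$$
These hold at $t=0$. If they hold at some $t<T$, then (9) gives $\Gamma(\omega_t)\ge1-t(t+3)\xi\ge\frac12$. So $\theta_t$ and $\omega_t$ are guarded, and (10) with $\beta_t\in[0,1]$ gives both bounds at $t+1$. Thus $\theta_0,\dots,\theta_T$ are guarded, and Lemma A.2 finishes the proof. ∎

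## Appendix B. Realization as a Wasserstein risk

*Proof of Theorem 4.1.* Put $n=K/2$ and $\delta=10\sqrt\varepsilon$. These satisfy the hypotheses of Theorem 4.2. The labels are $(k,s)$ with $k\in\{A,B,C,1,\dots,m\}$ and $s=\pm1$. The labels $(k,+1)$ and $(k,-1)$ are twins.

**Targets.** List the six ordered pairs of distinct elements of $\{A,B,C\}$ as $(P_i,Q_i)$, for $i=1,\dots,6$. Let
$$o_A=\tfrac12,\qquad o_B=\tfrac12-\delta,\qquad o_C=0,\qquad b_i=o_{P_i}-o_{Q_i}.$$
The target $y_i$ puts mass $(1+sb_i)/2$ on the tag $(i,s)$, for $s=\pm1$.

**Metric.** Example $i$ assigns a side to every label. Set $\zeta_i(k,s)=+1$ if $k=P_i$, set $\zeta_i(k,s)=-1$ if $k=Q_i$, and set $\zeta_i(k,s)=s$ otherwise. The cost between any label and a tag is given by
$$24\,M_{(k,s),(i,s')}=L_{k,i}+6\cdot\mathbf 1[\zeta_i(k,s)\ne s'],$$
where

| $k$ | $i$ | $\{1,\dots,6\}\setminus\{i\}$ | $7,\dots,m$ | $A,B$ | $C$ |
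|---|---|---|---|---|---|
| $L_{k,i}$ | $0$ | $18$ | $15$ | $13$ | $16-\delta$ |

This is symmetric when both labels are tags. Between two distinct labels that are not tags, set $24M=13$.

Measured by $24M$, a triangle containing a twin pair of tags has sides $6$, $L$ and $L+6$ for some $L\ge13$. Every other triangle has all sides in $[13,24]$. So $M$ is a metric of diameter one. Hence so is $d=M^{1/p}$, and the cost matrix of $W_p^p$ is $M$.

**Risk.** For a prediction $H\in\Delta_K$, write $h_k=H_{k,+1}+H_{k,-1}$. In example $i$, every transport plan pays the $L$-costs, and an optimal plan moves only the surplus of one side to the other. Therefore
$$24\,W_p^p(H,y_i)=\sum_kL_{k,i}h_k+3\,\big|\langle\zeta_i,H\rangle-b_i\big|.$$
Define
$$\ell_{PQ}=(h_P-o_P)-(h_Q-o_Q),\qquad \nu_{PQ}=\sum_{k\ne P,Q}(H_{k,+1}-H_{k,-1}).$$
The examples $(P,Q)$ and $(Q,P)$ contribute the absolute values $|\ell_{PQ}+\nu_{PQ}|$ and $|-\ell_{PQ}+\nu_{PQ}|$. These sum to $2\max(|\ell_{PQ}|,|\nu_{PQ}|)$. For every background index $k$, including $k\le6$, the average of $L_{k,i}$ over $i$ is $15$. Thus
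$$24R(H)=13(a+b)+(16-\delta)c+15j+\sum_{\{P,Q\}}\max(|\ell_{PQ}|,|\nu_{PQ}|),$$
where the sum is over the three unordered pairs. Using $2(x)_+=|x|+x$ in (2), we get
$$24R(H)=f(h)+13+\delta\qquad\text{whenever }|\nu_{PQ}|\le|\ell_{PQ}|\text{ for all three pairs.}\tag{11}$$

**Dynamics.** Suppose that twins have equal logits, so that every $\nu_{PQ}$ is zero. If no $\ell_{PQ}$ vanishes, then (11) holds in a neighborhood of $H$. If some $\ell_{PQ}$ vanishes, then $H$ is a kink. Our rule there differentiates the corresponding maximum as either $\ell_{PQ}$ or $-\ell_{PQ}$, which gives a subgradient of $R$.

In both cases, the gradient in each of the two logits $(k,\pm1)$ is $h_kg_k/48$, where $g$ comes from a permitted gradient (4) of $f$. So twins remain equal, and their common logits form a run on $f\circ\mathfrak s$ with step sizes $\eta_t/48$. By (11) and Theorem 4.2, the excess risk is at least $\delta^2/96>\varepsilon$ for all $t\le\frac16(160e^r\sqrt\varepsilon)^{-K/24}$. ∎

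## Appendix C. Proofs of the upper bounds

Write $w_k=e^{-\theta_k}$ and $\sigma=\eta/Z$. Then $\prod_kw_k=1$ and $Z\ge K$. A plain gradient step replaces $w_k$ by $w_k'=w_ke^{\eta h_kg_k}$. Since $1+x\le e^x\le1+x+x^2$ for $x\le1$,
$$w_k+\sigma g_k\le w_k'\le w_k+\sigma(g_k+\eta g_k^2)\qquad\text{if }\eta|g_k|\le1.\tag{12}$$

For a metric of diameter at most one we have $|g_k|\le1$. To see this, let $(\phi,\psi)$ be an optimal dual pair for one example. Since $h_k>0$, complementary slackness gives an $l$ with $\phi_k+\psi_l=M_{kl}$. Dual feasibility then gives $\phi_{k'}-\phi_k\le M_{k'l}-M_{kl}\le1$ for all $k'$. Averaging over the examples preserves this bound.

For a comparator $h^*$, put $V=\langle h^*,w\rangle>0$. Convexity gives $\langle h^*,g\rangle\le R(h^*)-R(h)$.

*Proof of Theorem 5.1.* Let $h^*$ be optimal, and suppose that the first $T$ iterates have excess risk greater than $\varepsilon$. By (12), each of these steps lowers $V$ by at least $\sigma_t\varepsilon/2$. Since $V_0\le e^r$, we get $\sum_{t<T}\sigma_t\le2e^r/\varepsilon$.

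Each step raises $w_k$ by at most $\frac32\sigma_t$, so $w_k\le\Lambda:=4e^r/\varepsilon$ throughout. Then $e^{\theta_k}=\prod_{l\ne k}w_l\le\Lambda^{K-1}$, and
$$T\eta=\sum_{t<T}Z_t\sigma_t\le K\Lambda^{K}/2.$$
Hence $T\le K\Lambda^{K+1}$. ∎

*Proof of Proposition 5.3.* Apply (12) with $g_k+\alpha$ in place of $g_k$. Since $|g_k+\alpha|\le2$ and $\alpha+4\eta=\varepsilon$, a step on the combined loss satisfies
$$0<w_k'\le e^{-\eta\alpha\bar y_k}\big(w_k+\sigma(g_k+\varepsilon)\big).$$
If the first $T$ iterates have $R(h)>R(h^*)+\varepsilon$, this gives $V_T\le e^{-\eta\alpha\mu T}$.

Put $x=\eta T/K$. The same inequality and $\sigma\le\eta/K$ give $w_k\le1+2x$ for all $k$ at time $T$. Since $\prod_kw_k=1$, it follows that $V_T\ge\min_kw_k\ge(1+2x)^{-K}$. Thus $\alpha\mu x\le\log(1+2x)$, so $x=O\big(\frac1{\alpha\mu}\log\frac1{\alpha\mu}\big)$. This is the stated bound on $T=Kx/\eta$.

The argument applies to any probability vector in place of $\bar y$, which proves the last claim. ∎

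## Appendix D. The smoothed loss

*Proof of Proposition 4.3.* Take two tags $A,B$ and $m=K-2$ background labels. Set $d(A,B)=1$. For distinct background labels $k,l$, set $d(k,B)=2$, $d(k,A)=3$ and $d(k,l)=1$. Let $y$ be uniform on $\{A,B\}$.

Put $\Theta=\min(K,\lambda)/1000$. The claim is vacuous unless $e^\Theta\ge2K$, so we may assume $K,\lambda\ge1000$. Let $\tau$ be the first time at which some $|\theta_k|$ exceeds $\Theta$. We use $w$, $\sigma$ and (12) from Appendix C.

**The gradient.** The optimal smoothed plan is a diagonal scaling of $e^{-\lambda M}$, and the gradient is $\lambda^{-1}$ times the logarithm of the row scaling, up to an additive constant [1, §4]. If $\pi_A,\pi_B>0$ are the column scalings, then up to a constant
$$\phi_k=\frac{\theta_k}\lambda+\psi_k,\qquad \psi_k=-\frac1\lambda\log\frac{\pi_Ae^{-\lambda d(k,A)}+\pi_Be^{-\lambda d(k,B)}}{\pi_Ae^{-\lambda}+\pi_B}.$$
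So $\psi_B=0$, $|\psi_A|\le1$, and $\psi_k=2$ on the background.

Every label other than $A$ sends the same fraction $\pi_Ae^{-\lambda}/(\pi_Ae^{-\lambda}+\pi_B)$ of its mass to $A$. If $h_A\le\frac14$, this fraction is at least $\frac14$, which gives $\psi_A\le-1+\lambda^{-1}\log4$. Before time $\tau$, the vector $\theta/\lambda$ has spread at most $0.002$. Hence $g_B\ge-2.01$ and $|g_k|\le3.01(1-h_k)$ for all $k$.

**Tag $B$ stays small.** We show by induction that $w_B\ge0.1$ before time $\tau$. Consider
$$\Gamma=w_B-\tfrac57w_A+\tfrac{11}m\theta_A.$$
A step taken before time $\tau$ from a point with $w_B\ge0.1$ does not decrease $\Gamma$:

- Suppose $h_A\le\frac14$. Then $g_A\le0$ and $g_A\le g_B-0.99$. If $g_B\ge0$, no term of $\Gamma$ decreases. Otherwise $|g_A|\ge1.49|g_B|$. Since $\eta h_A|g_A|\le0.08$, the value $w_A$ drops by at least $0.96\sigma|g_A|\ge\frac75\sigma|g_B|$. The value $w_B$ drops by at most $\sigma|g_B|$.
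- Suppose $h_A>\frac14$. Then $g_k\ge0.24$ on the background. The mean background logit is at least $-2\Theta/m$, so the background contributes at least $0.99m$ to $Z$. Conservation of the sum gives $\Delta\theta_A\ge\sigma(0.24\cdot0.99m-20.1)\ge\sigma m/5$. So $w_A$ drops and the last term of $\Gamma$ rises by at least $2.2\sigma$, while $w_B$ drops by at most $2.01\sigma$.

Initially $w_B-\frac57w_A\ge e^{-1/20}-\frac57e^{1/20}\ge0.2$. So $w_B\ge0.2-22\Theta/m\ge0.1$ before time $\tau$, which closes the induction. Hence $h_B\le10/K$, and $W_1(h,y)\ge\frac12-h_B\ge\frac13$.

**The time $\tau$ is large.** Before time $\tau$, a background label $k$ with the largest background logit has the largest entry of $\phi$, so $g_k\ge0$. Any other background label $l$ has $g_l\ge-(\theta_k-\theta_l)/\lambda$, so its new logit is at most $\theta_k$. The largest background logit therefore never increases, and
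$$Z-e^{\theta_A}\le10+me^{1/20}\le2K.$$
One step raises any $e^{\theta_k}$ by at most $2\eta h_k|g_k|Z\le Zh_k(1-h_k)\le2K$. By (12), it raises any $e^{-\theta_k}$ by at most $1$. If $\tau$ is finite, it follows that $e^\Theta<2+2K\tau$, so $\tau>e^\Theta/(2K)-1$. ∎
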